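\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,textwidth=160mm,textheight=240mm,centering]{geometry}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Udet}{\mathcal U_{\rm det}}
\newcommand{\Ddet}{\mathcal D_{\rm det}}
\newcommand{\Tred}{\Theta_{\rm red}}
\newcommand{\vran}{v_{\rm ran}}
\newcommand{\vdet}{v_{\rm det}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\begin{center}
{\Large\bfseries A two-point exchange for minimax regret\\[.2em]
in monotone multiple testing\par}
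\vspace{.8em}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\par
A trial with a prespecified subgroup has to share its type~I error between a
subgroup claim and a full-population claim. For monotone closed tests in a
bivariate Gaussian model, \citet{LD} proved that the minimax-regret problem has
a saddle point, that each least-favourable prior has one support point per
claim, and that a determinant condition makes the minimax test nonrandomised
and unique. We give a shorter, self-contained proof of the whole theorem.
Conditional Gaussian rearrangement is replaced by one elementary operation: a
randomised test is split into two monotone parts, and one part is pooled with
a small translate of the other. This exchange keeps monotonicity and size and
strictly improves power. Hence no minimax test is randomised, and uniqueness
follows by averaging two minimax tests. We also show by example that the
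determinant condition cannot be omitted.

\section{Introduction}\label{sec:intro}

When a treatment is expected to work best in a prespecified subgroup, a
confirmatory trial may test efficacy both there and in the full population.
Controlling the familywise error rate costs power, and the cost can be placed
on either claim. The minimax-regret approach makes the largest cost as small
as possible, measuring it against the unadjusted test of the claim that matters
in each efficacy scenario.

Maximin properties of stepwise and consonant procedures were obtained by
\citet{LRS} and \citet{Bittman}. Optimal procedures for more general
objectives, including procedures constrained to be monotone, were developed by
\citet{RLY}, \citet{Rosset} and \citet{HKR}. For the combination of one-sided
tests, \citet{VZO} connected the shape of the power shortfall with two-point
least-favourable priors. \citet{LD} formulated the subgroup regret problem and
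described its solution in their Theorem~1, which is the subject of this paper.

The difficult part of that theorem is the removal of randomisation. An adverse
effect outside the target population makes the likelihood ratio decrease in one
coordinate, so the Neyman--Pearson test need not be monotone. Extreme-point
theory does not settle the matter either: under linear constraints, an extreme
monotone function can be a proper mixture of indicators \citep{YY}. Li and Dong
use the Gaussian symmetrisation of \citet{Ehrhard}. They condition on a family
of parallel lines, describe monotone regions by their conditional null
probabilities, prove that these form a convex class, and deduce uniqueness from
a strictly concave optimisation problem.

Our proof compares only two points at a time. First, a single explicit
exchange between the points $z$ and $z-h$ strictly improves any randomised
test. It needs no conditioning, boundary representation or concavity, and it
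gives both nonrandomisation and uniqueness. Second, the two-point form of the
prior is read off from a representation of each claim as a one-sided normal test
with a random cutoff; this streamlines Li and Dong's calculation. Third, we
answer a question left open in their Section~S3 by showing that randomisation
can lower minimax regret when the determinant condition fails.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:theory} states and
explains the results, and Section~\ref{sec:discussion} discusses their scope.
The supplement below contains complete proofs and identifies the ideas taken
from earlier work. No result of \citet{LD} is assumed.

\section{Model and minimax-regret criterion}\label{sec:model}

We keep the notation of \citet{LD}. The observation $(X,Y)$ is bivariate normal
with mean $\mu=(\mu_S,\mu_F)$ and known covariance $\Sigma$, having unit
variances and correlation $0\le\rho<1$. Its law is $P_\mu$, the density of
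$P_0$ is $f_0$, and $L_\mu=dP_\mu/dP_0$. The standard normal distribution
function and density are $\Phi$ and $\varphi$. The hypotheses $\mu_S\le0$ and
$\mu_F\le0$ are tested at level $\alpha\in(0,1)$. Put
\[
 c=\Phi^{-1}(1-\alpha),\quad M_S=1\{x>c\},\quad M_F=1\{y>c\},\quad
 \cG=\{x>c\}\cup\{y>c\}.
\]
Vector inequalities are coordinatewise, and \emph{monotone} means
coordinatewise nondecreasing. Tests are measurable, and are identified when
they agree almost everywhere.

\subsection{Planning states and regret}

A state $\theta=(j,\mu)$ consists of a target claim $j\in\{S,F\}$ and a mean.
Fix nonempty intervals $I_j=[\lmu_j,\overline\mu_j]\subset(0,\infty)$ and
finite bounds $e_S,e_F\ge0$, and let $s=(1-\rho^2)^{1/2}$. The planning set
$\Theta$ is the union of the two families
\begin{equation}\label{eq:states}
\begin{aligned}
 &\bigl(S,(\mu_S,\rho\mu_S+s\delta)\bigr),&&\mu_S\in I_S,\ |\delta|\le e_S,\\
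 &\bigl(F,(\rho\mu_F+s\eta,\mu_F)\bigr),&&\mu_F\in I_F,\ |\eta|\le e_F.
\end{aligned}
\end{equation}
A pair $D=(D_S,D_F)$ of rejection indicators has regret
$R(\theta;D)=\Phi(\mu_j-c)-P_\mu(D_j=1)$. Let $\Ddet$ be the class of
nonrandomised monotone pairs whose probability of rejecting some true
hypothesis is at most $\alpha$ for every $\mu\in\mathbb R^2$, and set
$\vdet=\inf_{D\in\Ddet}\sup_{\theta\in\Theta}R(\theta;D)$.

\subsection{Reduction to one intersection test}

Let $\cU$ be the convex class of monotone functions $0\le\phi\le1_\cG$ of size
$E_0\phi\le\alpha$, and let $\Udet$ consist of its indicators. Closed testing
with intersection test $\phi$ rejects hypothesis $j$ with probability
$\phi M_j$. Its regret is
\begin{equation}\label{eq:regret}
 R(\theta;\phi)=E_\mu[(1-\phi)M_j]=E_0[(1-\phi)K_\theta],
 \qquad K_\theta=M_jL_\mu,
\end{equation}
and $\vran=\inf_{\phi\in\cU}\sup_{\theta\in\Theta}R(\theta;\phi)$. We call
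$\phi$ \emph{randomised} if $P_0(0<\phi<1)>0$. Otherwise it agrees almost
everywhere with $1\{\phi=1\}\in\Udet$.

\begin{proposition}[Closed testing; \citealp{HKR,LD}]\label{prop:closed}
If $\phi\in\Udet$, then $(\phi M_S,\phi M_F)\in\Ddet$. For each $D\in\Ddet$
there is $\phi\in\Udet$ with $D_j\le\phi M_j$ almost everywhere for $j=S,F$.
\end{proposition}

Thus $\vdet$ is the minimax value over $\Udet$, and $\vran\le\vdet$.

\section{Minimax optimality and the removal of randomisation}\label{sec:theory}

\subsection{The minimax solution and its least-favourable states}

Raising $\delta$ or $\eta$ translates the observation upwards and leaves the
target mean fixed, so it cannot increase the regret of any $\phi\in\cU$. The
supremum over $\Theta$ may therefore be restricted to the compact set $\Tred$
of states $\theta_S^-(\mu_S)$ and $\theta_F^-(\mu_F)$ obtained by taking
$\delta=-e_S$ and $\eta=-e_F$. Write $R_j(m;\phi)=R(\theta_j^-(m);\phi)$. A
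prior $\Pi$ has average regret $\cR(\phi,\Pi)=\int R(\theta;\phi)\,\Pi(d\theta)$,
and is least favourable if it maximises $\inf_{\phi\in\cU}\cR(\phi,\Pi)$.

\begin{lemma}[One worst effect per claim]\label{lem:shape}
For $\phi\in\cU$ and $j\in\{S,F\}$, the function $R_j(\cdot\,;\phi)$ is
identically zero or has exactly one maximiser on $I_j$.
\end{lemma}

The reason is that the target is rejected when its statistic exceeds an
independent random cutoff whose law does not depend on the effect.

\begin{theorem}[\citealp{LD}, Theorem~1]\label{thm:main}
For all finite $e_S,e_F\ge0$, the minimax problem over $\cU$ has a saddle point,
and $\vran>0$. Each least-favourable prior on $\Tred$ is of the form
\begin{equation}\label{eq:prior}
 \Pi_*=q_*\delta_{\theta_S^-(\mu_{S,*})}+(1-q_*)\delta_{\theta_F^-(\mu_{F,*})},
 \qquad 0<q_*<1.
\end{equation}
For every minimax rule $\phi_*$, the point $\mu_{j,*}$ is the only maximiser of
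$R_j(\cdot\,;\phi_*)$ on $I_j$, and both maxima equal $\vran$. If
\begin{equation}\label{eq:J}
 J_0=\lmu_S\lmu_F+\frac{\rho(\lmu_Se_F+\lmu_Fe_S)}{s}-e_Se_F>0,
\end{equation}
then $\vdet=\vran$, and the minimax rule is nonrandomised, is unique up to null
sets, and has size $\alpha$.
\end{theorem}

The assertions preceding \eqref{eq:J} come from the minimax theorem and
Lemma~\ref{lem:shape} (Section~\ref{s:saddle}). The others rest on the next
result.

\subsection{The two-point exchange}

\begin{theorem}[Strict improvement of a randomised test]\label{thm:exchange}
Assume \eqref{eq:J}, and let $\phi\in\cU$ be randomised. There is
$\widetilde\phi\in\cU$ of the same size with
$R(\theta;\widetilde\phi)\le R(\theta;\phi)$ for all $\theta\in\Theta$. The
inequality is strict throughout at least one of the two families in
\eqref{eq:states}.
\end{theorem}

To see the idea, write $\phi$ as the average of the monotone functions $\phi^2$
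and $2\phi-\phi^2$. The second is the larger wherever $\phi$ randomises. For a
small shift $h\ge0$, its value at $z-h$ therefore still exceeds the value of the
first at $z$ on a set of positive measure. Whenever this happens, replace both
values by their average, weighted by $f_0(z-h)$ and $f_0(z)$. This moves null
rejection probability from $z-h$ to $z$. Condition \eqref{eq:J} supplies a
direction for $h$ in which every target likelihood ratio increases and the
relative weight of $z-h$ is monotone in $z$. The first property improves power,
and the second preserves monotonicity (Section~\ref{s:exchange}).

Since a least-favourable prior charges both families, no minimax rule can be
randomised. The average of two minimax rules is minimax, hence nonrandomised,
so the two agree. The domination and Bayes uniqueness statements in Theorem~2
of \citet{LD} follow just as quickly.

\begin{corollary}[Domination and Bayes rules]\label{cor:dom}
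Assume \eqref{eq:J}. For each $\phi\in\cU$, some member of $\Udet$ has the same
size and no larger regret at any state. Each prior on $\Theta$ that charges both
families has a unique Bayes rule in $\cU$, and that rule is nonrandomised.
\end{corollary}

\subsection{When randomisation lowers minimax regret}

If the target effects are small and the non-target effects are strongly
adverse, the last part of Theorem~\ref{thm:main} can fail at any level.

\begin{proposition}[A strict gap]\label{prop:gap}
Fix $\alpha\in(0,1)$, and take $\rho=0$, $I_S=I_F=\{1/n\}$ and $e_S=e_F=2n$.
Then $\vran<\vdet$ for all sufficiently large $n$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Nonrandomisation and uniqueness do not require a description of the optimal
boundary; it is enough to improve each randomised test once. The exchange makes
no use of the dimension. It applies unchanged to a multivariate normal test
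with one size constraint whenever some $\omega\ge0$ satisfies $\Sigma\omega\ge0$
and has positive inner product with every alternative mean. With more than two
claims there are further intersection constraints, which we have not treated.

Li and Dong's rearrangement gives additional information, namely an explicit
nonrandomised replacement and a convex programme for its boundary. Those
results and their step-up criterion are separate from Theorem~\ref{thm:main}
and are not reproved here. Proposition~\ref{prop:gap} shows that some condition
such as \eqref{eq:J} is needed, but does not determine exactly when
$\vran=\vdet$.

\clearpage
\section*{Supplementary material}
\noindent Sections~\ref{s:valid}--\ref{s:exchange} prove Theorems~\ref{thm:main}
and~\ref{thm:exchange}. Section~\ref{s:further} proves the two complementary
results, and Section~\ref{s:related} compares the argument with earlier work.
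\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Validity of the closed test}\label{s:valid}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Let $\phi\in\Udet$. If both hypotheses are true, the error probability is at
most $E_\mu\phi\le E_0\phi\le\alpha$. If only hypothesis $j$ is true, it is at
most $E_\mu M_j\le\alpha$.

Now let $D\in\Ddet$ and $D_S(x_0,y_0)=1$. Monotonicity and error control give
$\alpha\ge P_{(0,n)}(X\ge x_0,Y\ge y_0)\to1-\Phi(x_0)$ as $n\to\infty$, so
$x_0\ge c$. Thus $D_S=D_SM_S$ almost everywhere, and likewise for $F$. Take
$\phi=\max(D_SM_S,D_FM_F)$, whose size is at most $\alpha$ by error control at
the origin.
\end{proof}

\section{Random cutoffs and least-favourable priors}\label{s:saddle}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
By symmetry take $j=S$. Under $\theta_S^-(m)$ we may write $Y=\rho X-se_S+sW$,
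where $X\sim N(m,1)$ and $W\sim N(0,1)$ are independent. With a further
independent $V$, uniform on $(0,1)$, define
\[
 \xi=\inf\{x>c:\phi(x,\rho x-se_S+sW)>V\}\in[c,\infty].
\]
This cutoff is independent of $X$, and its law does not involve $m$. Since
$\rho\ge0$ and $\phi$ is monotone, the event $\{X>c,\ \phi(X,Y)>V\}$ equals
$\{X>\xi\}$ almost surely. Hence $R_S(m;\phi)=\Phi(m-c)-E\,\Phi(m-\xi)$. As
$\varphi$ is bounded, we may differentiate under the expectation:
\[
 \frac{R_S'(m;\phi)}{\varphi(m-c)}
 =P(\xi>c)-E\bigl[e^{(\xi-c)m-(\xi^2-c^2)/2};\ c<\xi<\infty\bigr].
\]
If $P(c<\xi<\infty)>0$, the right side is strictly decreasing in $m$, so the
maximiser on $I_S$ is unique. Otherwise
$R_S(m;\phi)=P(\xi=\infty)\Phi(m-c)$, which is zero or strictly increasing.
\end{proof}

We use the following case of the theorem of \citet{Sion}. If $A$ and $B$ are
nonempty compact convex subsets of Hausdorff topological vector spaces, and
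$F:A\times B\to\mathbb R$ is affine and continuous in each variable separately,
then $\min_A\max_BF=\max_B\min_AF$, all extrema being attained.

\begin{proof}[Proof of Theorem~\ref{thm:main}, without assuming \eqref{eq:J}]
The class $\cU$ is bounded and convex in $L^2(P_0)$. It is also closed: a
convergent sequence has a subsequence converging almost everywhere, whose
pointwise upper limit belongs to $\cU$. So $\cU$ is weakly compact. The priors
on $\Tred$ also form a weakly compact convex set. Regret is continuous in
$\theta$, and the functions $K_\theta$ in \eqref{eq:regret} are bounded in
$L^2(P_0)$. Thus $\cR$ is affine and continuous in each variable. By Sion's
theorem, minimax rules $\phi_*$ and least-favourable priors $\Pi_*$ exist, and
every such pair is a saddle point:
\begin{equation}\label{eq:saddle}
 R(\theta;\phi_*)\le\vran=\cR(\phi_*,\Pi_*)\le\cR(\phi,\Pi_*)
 \qquad(\theta\in\Theta,\ \phi\in\cU).
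\end{equation}

By \eqref{eq:regret}, zero regret for both targets would force $\phi_*=1_\cG$
almost everywhere. This is impossible since $P_0(\cG)>\alpha$, so $\vran>0$.
The test $M_j\in\cU$ has zero regret throughout family $j$, so by
\eqref{eq:saddle} the prior $\Pi_*$ charges both families. Also by
\eqref{eq:saddle}, it is concentrated on the states where $R(\theta;\phi_*)$
takes its maximum value $\vran$. Lemma~\ref{lem:shape} allows only one such
state in each family of $\Tred$. This proves \eqref{eq:prior} and the statement
about the maxima.

Finally, $E_0\phi_*=\alpha$. Otherwise $(1-\epsilon)\phi_*+\epsilon1_\cG$
would belong to $\cU$ for small $\epsilon>0$ and have maximum regret
$(1-\epsilon)\vran<\vran$.
\end{proof}

\section{The exchange and uniqueness of the minimax rule}\label{s:exchange}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
\emph{The shift.} Put $a_j=se_j/\lmu_j-\rho>-1$ and $\omega=(1+a_S,1+a_F)>0$.
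Expanding gives $\lmu_S\lmu_F(1-a_Sa_F)=s^2J_0>0$. Every subgroup-target mean
satisfies $\mu\ge\mu_S(1,-a_S)$, so $\omega\T\mu\ge\mu_S(1-a_Sa_F)>0$. By
symmetry, $\omega\T\mu>0$ in the other family too. For $t>0$, let
$h=t\Sigma\omega\ge0$. Then, for $z\in\mathbb R^2$ and $(j,\mu)\in\Theta$,
\begin{equation}\label{eq:ratios}
 \frac{L_\mu(z)}{L_\mu(z-h)}=e^{t\omega\T\mu}>1,\qquad
 \frac{f_0(z-h)}{f_0(z)}=e^{t\omega\T z-t^2\omega\T\Sigma\omega/2}.
\end{equation}
The second ratio is monotone in $z$, and therefore so is the weight
\[
 w(z)=\frac{f_0(z-h)}{f_0(z)+f_0(z-h)}\in(0,1).
\]

The functions $\phi_1=\phi^2$ and $\phi_2=2\phi-\phi^2$ are monotone, have
average $\phi$, and satisfy $0\le\phi_1\le\phi_2\le1_\cG$. Let
$\Delta(z)=\{\phi_2(z-h)-\phi_1(z)\}_+$. As $t\downarrow0$,
\[
 E_0\Delta\ge E_{-h}\phi_2-E_0\phi_1\longrightarrow2E_0[\phi(1-\phi)]>0.
\]
Fix $t$ so that $E_0\Delta>0$.

\emph{The exchange.} Define $\widetilde\phi=(\psi_1+\psi_2)/2$, where
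\begin{equation}\label{eq:exchange}
\begin{aligned}
 \psi_1(z)&=\phi_1(z)+w(z)\Delta(z),\\
 \psi_2(z-h)&=\phi_2(z-h)-\{1-w(z)\}\Delta(z).
\end{aligned}
\end{equation}
With $a=\phi_1(z)$, $b=\phi_2(z-h)$ and $w=w(z)$, the right sides are
\[
\begin{aligned}
 a+w(b-a)_+&=\max\{a,\ (1-w)a+wb\},\\
 b-(1-w)(b-a)_+&=\min\{b,\ (1-w)a+wb\}.
\end{aligned}
\]
Both are nondecreasing in $w$, by the left-hand expressions, and in $a$ and
$b$, by the right-hand ones. Since $a$, $b$ and $w$ are monotone in $z$, the
functions $\psi_1$ and $\psi_2$ are monotone. Both are nonnegative, and both
are at most $\phi_2\le1_\cG$; for $\psi_1$ this holds because
$\max(a,b)\le\phi_2(z)$.

\emph{Size and power.} Put $g=w\Delta f_0$. The identity
$w(z)f_0(z)=\{1-w(z)\}f_0(z-h)$ turns \eqref{eq:exchange} into
\[
 2\{\widetilde\phi(z)-\phi(z)\}f_0(z)=g(z)-g(z+h),
\]
with both terms on the right in $[0,f_0(z)]$. For every $K\in L^1(P_0)$, a
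translation therefore gives
\begin{equation}\label{eq:gain}
 2E_0[(\widetilde\phi-\phi)K]=\int\{K(z)-K(z-h)\}\,g(z)\,dz.
\end{equation}
Taking $K=1$ shows that the size is unchanged, so $\widetilde\phi\in\cU$. For
$K=K_\theta=M_jL_\mu$, the left side is
$2\{R(\theta;\phi)-R(\theta;\widetilde\phi)\}$. By \eqref{eq:ratios} and
$h\ge0$, the difference $K_\theta(z)-K_\theta(z-h)$ is nonnegative everywhere
and positive wherever $M_j(z-h)=1$. Now $g>0$ on a set of positive measure. On
that set $\phi_2(z-h)>0$, so $z-h\in\cG$. Hence for some $j$ the set
$\{z:g(z)>0,\ M_j(z-h)=1\}$ has positive measure, and \eqref{eq:gain} is
positive at every state of family $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, under \eqref{eq:J}]
Suppose a minimax rule $\phi_*$ were randomised. Because $\Pi_*$ charges both
families, Theorem~\ref{thm:exchange} would give $\widetilde\phi\in\cU$ with
$\cR(\widetilde\phi,\Pi_*)<\cR(\phi_*,\Pi_*)$, contradicting \eqref{eq:saddle}.
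So every minimax rule is nonrandomised, and $\vdet=\vran$ by
Proposition~\ref{prop:closed}. The average of two minimax rules is again
minimax. It equals $1/2$ where they differ, so they agree almost everywhere.
The size was found in Section~\ref{s:saddle}.
\end{proof}

Uniqueness also holds among decision pairs. If $D\in\Ddet$ is minimax, the test
dominating it is $\phi_*$, so $D_j\le\phi_*M_j$ almost everywhere. Both have
regret $\vran$ at $\theta_j^-(\mu_{j,*})$, which forces $D_j=\phi_*M_j$ almost
everywhere.

\section{Domination and an example in which randomisation helps}\label{s:further}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
The members of $\cU$ that have the size of $\phi$ and no larger regret at any
state form a nonempty weakly compact set. Choose one state from each family,
and minimise the sum of the two regrets over this set. By
Theorem~\ref{thm:exchange}, a minimiser is nonrandomised.

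A Bayes rule exists by weak compactness. If the prior charges both families,
Theorem~\ref{thm:exchange} shows that every Bayes rule is nonrandomised.
Averaging two of them gives uniqueness as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Put $p=1-\alpha=\Phi(c)$. Since $P_0(\cG)=1-p^2=\alpha(1+p)$, the test
$1_\cG/(1+p)$ belongs to $\cU$. Its regret is $\Phi(1/n-c)\,p/(1+p)$ at every
state. Hence $\limsup_n\vran\le\alpha p/(1+p)$.

Let $n\ge|c|$ be large enough that $2\Phi(-n)<p$. For $\phi\in\Udet$, define
\[
 x_0=\sup\{x:\phi(x,-n)=0\},\qquad y_0=\sup\{y:\phi(-n,y)=0\},
\]
both in $[c,\infty]$. By monotonicity, a point with $x,y\ge-n$ and
$\phi(x,y)=0$ has $x\le x_0$ and $y\le y_0$. Thus
\[
 p\le P_0(\phi=0)\le\Phi(x_0)\Phi(y_0)+2\Phi(-n).
\]
By symmetry we may assume $\Phi(x_0)\ge\{p-2\Phi(-n)\}^{1/2}$. The subgroup
claim is missed on $\{c<x<x_0,\ y\le-n\}$, so its regret at the mean
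$(1/n,-2n)$ is at least
\[
 \Phi(n)\{\Phi(x_0-1/n)-\Phi(c-1/n)\}
 \ge\Phi(n)\bigl[\{p-2\Phi(-n)\}^{1/2}-1/n-p\bigr].
\]
This bound does not depend on $\phi$. Therefore
\[
 \liminf_n\vdet\ge\sqrt p-p=\frac{\alpha\sqrt p}{1+\sqrt p}
 >\frac{\alpha p}{1+p}.\qedhere
\]
\end{proof}

\section{Relation to earlier arguments}\label{s:related}

\subsection{The proof of Li and Dong}

The model and Theorem~\ref{thm:main} are due to \citet{LD}. The proof of
Proposition~\ref{prop:closed} is theirs, building on \citet{HKR}, and so is the
passage from Sion's theorem to the two-point prior. We obtain compactness from
almost-everywhere limits in place of distributional derivatives. The derivative
in Lemma~\ref{lem:shape} is their calculation, in the tradition of \citet{VZO},
with a random cutoff in place of a Stieltjes measure. Their Lemma~S2 and
Section~S9 identify the role of a common increasing direction; we write one
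down explicitly.

The new step is \eqref{eq:exchange}. It replaces the following parts of their
Section~S3: the change of coordinates and Lipschitz representation of upper
sets; the convexity of the class of conditional probabilities; the
decomposition into level sets and rearrangement on each line; and the
Arzel\`a--Ascoli and strict-concavity arguments for the boundary programme.
Their more compact Section~S9 avoids the Lipschitz boundary. It still uses
conditioning, level sets, convexity of $p\mapsto\Phi\{\Phi^{-1}(p)-t\}$,
linewise rearrangement and strict concavity. None of these is used in
Section~\ref{s:exchange}.

\subsection{Sources of the exchange}

Replacing two values that are out of order by their weighted mean is the
pooling step of isotonic regression \citep{Ayer}. The weight $w$ is the
acceptance probability of \citet{Barker}, and the identity that preserves size
is its detailed-balance equation. Using a two-point operation in place of a
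symmetrisation is the principle of polarisation \citep{BS}, and comparing a
solution with its own translate is familiar from the sliding method \citep{BN}.
The splitting $\phi\mp\phi(1-\phi)$ is a standard way to show that extreme
monotone functions are indicators; see \citet{YY} for that theory. We are not
aware of an earlier use of these devices together to improve a monotone test at
fixed size.

\end{document}
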